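# Inductive Matrix Completion at the Minimax Rate under Arbitrarily Dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal error bounds for inductive matrix completion (IMC) assume that the noise entries are independent and centered. We show that both assumptions can be dropped when the features are random and independent of the noise. For a rank-$r$ core, $n$ centered sub-Gaussian features and an observed fraction $p$, one convex program attains the minimax rate $\sigma\sqrt{nr/p}$ for **every fixed noise matrix**, with no logarithmic factor. Here $\sigma$ is the mean absolute value of the observed noise, so no variance is needed. The sampling pattern may depend on the noise, provided no row or column holds more than a $1/(Cnr)$ share of the observations. The entrywise Huber estimator can miss this rate by a factor $\sqrt{pn}$ whatever its threshold. Our estimator also applies the Huber function to the singular values of the residual, after adding Gaussian noise to the data.

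## 1 Introduction

IMC models a user–item matrix as $L^*=X_LM^*X_R^\top$, where the feature matrices are known and the core $M^*$ has low rank. An estimate of the core gives predictions for new users and items. Zhou, Dong and Kong [2026] fit this model with an entrywise Huber loss and state the rate $\widetilde O(\sigma\sqrt{nr/p})$ for independent, centered noise of finite variance.

Independence is a particularly strong assumption in IMC, because the noise contains everything that the features fail to explain. In their MovieLens analysis the features are demographics and genres, so all individual taste belongs to the noise. Such noise is correlated along entire rows and columns.

Two details of that paper suggest a different approach. Its simulations draw the features at random, but its theory does not use this randomness. Also, its threshold contains the term $\sigma\sqrt{dp}$, where $d$ is the ambient dimension. This is the typical *operator norm* of the sampled noise, yet it is applied to single entries. We therefore ask:

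1. With random features, does the optimal rate require any distributional assumption on the noise?
2. Does an entrywise loss suffice?
3. What happens when the threshold $\sigma\sqrt{dp}$ is applied to singular values?

**Table 1.** Stated guarantees, with incoherence and condition numbers treated as constants. Here $\gamma$ is $p^{-1}$ times the operator norm of the observed noise projected onto the feature spaces.

| Work | Features | Noise | Error in $L^*$ | Entries |
|---|---|---|---|---|
| Zhou et al. [2026] | fixed | independent, centered, finite variance | $\sigma\sqrt{nr\log d/p}$ | $nr\log d$ |
| Yang and Ma [2026] | fixed | i.i.d., centered, sub-Gaussian | $\sigma\sqrt{nr\log d/p}$ | $nr^2\log d$ |
| Yang and Ma [2026] | fixed | deterministic, small relative to the signal | $\gamma\sqrt r$ | $nr^2\log d$ |
| This paper | random, $d_1,d_2\gtrsim nr$ | any dependence or bias, finite first moment | $\sigma\sqrt{nr/p}$ | $nr$ |

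### 1.1 Our Contributions

**(i)** Theorem 3.4 gives the minimax rate for every noise matrix that is independent of the features. It needs no incoherence, condition number or signal strength assumption on the core.

**(ii)** Theorem 3.7 shows that the entrywise Huber estimator misses this rate by a polynomial factor, even for bounded, symmetric, pairwise independent noise.

**(iii)** The spectral threshold that achieves the optimal rate has order $\sigma\sqrt{dp}$ on regular patterns. It also discounts low-rank components of the noise.

### 1.2 Related Work

The strongest noisy IMC guarantee we know is that of Yang and Ma [2026]. It allows deterministic noise through $\gamma$. In the example of Theorem 3.7, however, $\gamma$ has order $\sigma n$ rather than $\sigma\sqrt{n/p}$. The threshold $\sigma\sqrt{dp}$ comes from the analysis of ordinary matrix completion by Wang and Fan [2025].

The form of our objective has precedents. Chiang et al. [2015] add a nuclear-norm-penalized matrix to IMC to handle imperfect features. Agarwal et al. [2026] study a richer decomposition under independent sub-Gaussian errors. Moon and Weidner [2018] observe that such a penalty applies the Huber function to singular values. They prove $\sqrt{\min(d_1,d_2)}$-consistency of the resulting estimator for a fixed number of panel regressors, allowing low-rank effects that are correlated with the regressors.

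Noise chosen independently of the design is studied as *oblivious* noise in regression [Bhatia et al., 2017; d'Orsi et al., 2021]. Adding Gaussian noise to the responses also appears in that literature. Independent rank-one measurements [Cai and Zhang, 2015] correspond to at most one observation per row and column. The difficulty here is that each feature vector is reused across many entries whose noise may be coordinated.

### 1.3 Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The matrices supported on $\Omega\subseteq[d_1]\times[d_2]$ form the space $\mathbb R^\Omega$, with projection $\mathcal P_\Omega$.

A *line* is a row or a column, and $D_\ell$ is the number of observed entries in line $\ell$. Put
$$m=|\Omega|\ge1,\qquad D=\max_\ell D_\ell,\qquad n=\max(n_1,n_2).$$
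Then $\sum_\ell D_\ell^2\le 2Dm$. Constants $c,C$ depend only on the constant $K$ of Assumption 3.1.

## 2 Problem Formalization and Algorithm

Let $X_L\in\mathbb R^{d_1\times n_1}$ and $X_R\in\mathbb R^{d_2\times n_2}$ have rows $x_i^\top$ and $z_j^\top$. We observe the features and
$$Y=\mathcal A(M^*)+\Xi,\qquad \mathcal A(M)=\mathcal P_\Omega(X_LMX_R^\top),\qquad \Xi=(\xi_{ij})\in\mathbb R^\Omega .$$
Features are scaled to unit variance. An error of $\sigma\sqrt{nr/m}$ in the core then corresponds to an error of order $\sigma\sqrt{nr/p}$ in $L^*$, where $p=m/(d_1d_2)$.

Let $\rho_u(x)=\max_{|z|\le u}(zx-z^2/2)$ be the Huber function. For an auxiliary Gaussian matrix $G$, consider
$$\min_{M,N}\ \sum_{(i,j)\in\Omega}\rho_{\tau_0}\big(Y_{ij}+sG_{ij}-x_i^\top Mz_j-N_{ij}\big)+\tau\|N\|_*+\lambda\|M\|_* . \tag{1}$$
If all entries are observed and $\tau_0=\infty$, minimizing over $N\in\mathbb R^{d_1\times d_2}$ applies $\rho_\tau$ to each singular value of the residual. In general, it bounds the operator norm of the gradient of the loss by $\tau$. The added noise $sG$ ensures that the loss still has curvature.

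> **Algorithm 1. Spectral Huber IMC**
>
> **Input:** $Y,\Omega,X_L,X_R$, a scale $\sigma>0$, and constants $a,C_\lambda$.
>
> **Phase 1: Perturbation.** Set $s=a^2\sigma$. Draw $G\in\mathbb R^\Omega$ with independent standard Gaussian entries.
>
> **Phase 2: Convex fit.** Set $\tau_0=as$, $\tau=as\sqrt D$ and $\lambda=C_\lambda s\sqrt{mn}$. Find $(\widehat M,\widehat N)$ whose objective value in (1) is within $s^2$ of the minimum.
>
> **Output:** $\widehat M$ and $\widehat L=X_L\widehat MX_R^\top$.

## 3 Theoretical Analysis

**Assumption 3.1 (Random features).** The vectors $x_1,\dots,x_{d_1},z_1,\dots,z_{d_2}$ are independent. Each such vector $x$ is centered, has identity covariance, and satisfies $\mathbb Ee^{\langle u,x\rangle}\le e^{K^2\|u\|^2/2}$ for all $u$.

**Assumption 3.2 (Oblivious noise).** The pair $(\Omega,\Xi)$ is fixed. By conditioning, this covers any random pair that is independent of the features.

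**Definition 3.3 (Effective noise level).**
$$\sigma_{\rm eff}(\Xi)=\frac1m\min_N\Big\{\|\Xi-\mathcal P_\Omega N\|_1+\sqrt D\,\|N\|_*\Big\}.$$
Taking $N=0$ shows that $\sigma_{\rm eff}$ is at most the mean absolute observed noise.

**Theorem 3.4 (Recovery under arbitrary noise).** *There are constants $a,C_\lambda,C_0,C_1$, depending only on $K$, with the following property. Suppose Assumptions 3.1 and 3.2 hold, $\sigma\ge\sigma_{\rm eff}(\Xi)$, and $r\ge1$ is an integer with*
$$m\ge C_0Dnr. \tag{2}$$
*Then, with probability at least $1-e^{-nr}$ over the features and $G$, Algorithm 1 satisfies*
$$\|\widehat M-M^*\|_F\le C_1\sigma\sqrt{nr/m}$$
*simultaneously for all $M^*$ of rank at most $r$.*

**Remark 3.5.** The noise cannot be allowed to depend freely on the features. Take $\Xi=\pm\mathcal A(\Delta)$ with a random sign, where $\Delta$ has rank one and $\|\Delta\|_F=\sigma$. This noise is centered with variance $\sigma^2$, yet the cores $\Delta$ and $-\Delta$ each produce $Y=0$ with probability at least $1/2$.

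**Corollary 3.6 (Minimax optimal estimation error).** *Suppose Assumption 3.1 holds and $\operatorname{rank}M^*\le r\le\min(n_1,n_2)$. Let each entry be observed independently with probability $p$, where $\min(d_1,d_2,pd_1d_2)\ge Cnr$. Let the noise array be independent of the features and the sampling, with $\mathbb E|\xi_{ij}|\le\sigma$ and an otherwise arbitrary joint law. After overfull lines are discarded as in Appendix D, Algorithm 1 with scale $100\sigma$ satisfies*
$$\|\widehat L-L^*\|_F\le C\sigma\sqrt{nr/p}$$
*with probability at least $0.9$. Conversely, under i.i.d. $N(0,\sigma^2)$ noise, every estimator has error at least $c\sigma\sqrt{nr/p}$ with probability at least $1/2$ for some such core.*

**Theorem 3.7 (Failure of the entrywise loss).** *Let $n_1=n_2=n$ and $d_1=d_2=d\ge n\ge C$, with standard Gaussian features. Suppose every line contains exactly $D=pd$ observations, where $p\ge1/n$. Let $\xi_{ij}=\sigma\epsilon_i\epsilon'_j$ for independent random signs. Fix $M^*$ of rank at most one with $\|M^*\|_F\le c\sigma n/d$.*

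*With probability at least $1/2$, for all $u\in(0,\infty]$ simultaneously, every minimizer $\widetilde M$ of $\sum_\Omega\rho_u(Y_{ij}-x_i^\top Mz_j)$ over matrices of rank at most one satisfies*
$$\|\widetilde M-M^*\|_F\ge c\,\sigma n/d=c\sqrt{pn}\cdot\sigma\sqrt{n/m}.$$

For $r=1$, the global minimizers of the objective of Zhou et al. are the balanced factorizations of these matrices $\widetilde M$. Since one event covers all thresholds, choosing the threshold by cross-validation does not help.

**Computational Complexity.** Problem (1) is a semidefinite program of polynomial size, and an approximate solution suffices. It requires neither the rank nor an initialization.

**Proof Sketch.** First, the spectral threshold controls the gradient at $M^*$ for every $\Xi$. Second, a small matrix with random row and column signs changes the law of $G$ only to second order in Wasserstein distance. This makes the loss almost quadratic on average. Finally, we compare the actual features with a typical configuration that differs in few lines. The resulting failure probability is small enough for a union bound over low-rank matrices.

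## 4 Examples

We report no numerical experiments. The following are direct consequences of Theorem 3.4.

**Unexplained latent factors.** On a regular $d\times d$ pattern, let $\Xi=\mathcal P_\Omega(N_0+E)$, where $N_0$ has rank $q$ and root-mean-square entry $\nu$. Since $\|N_0\|_*\le\nu d\sqrt q$,
$$\sigma_{\rm eff}\le \|\mathcal P_\Omega E\|_1/m+\nu\sqrt{q/D}.$$
Latent factors can therefore be $\sqrt{D/q}$ times larger than the remaining noise without changing the rate. They need not be incoherent.

**Biased noise and selective ratings.** All noise entries may have the same sign. An entry may also be observed only when its noise is positive. The theorem applies in both cases whenever (2) holds.

**Cold start.** For a new user and item with features satisfying Assumption 3.1, the mean squared error in predicting $x^\top M^*z$ equals $\|\widehat M-M^*\|_F^2=O(\sigma^2nr/m)$.

## 5 Conclusion

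Randomness in the side information can replace independence, centering and finite variance of the noise, at the cost of a constant factor. The entrywise Huber estimator does not achieve this, but adding a spectral threshold and a Gaussian perturbation does.

**Limitations and Future Work.** Our results concern random centered features, whereas the earlier bounds in Table 1 allow fixed ones. Condition (2) forces $d_1,d_2\gtrsim nr$, and we do not know whether $d_1,d_2\gtrsim n$ suffices. Very large outliers increase $\sigma_{\rm eff}$, so a bound in terms of a noise quantile would be stronger. The constants are not optimized, and we have not shown that the added noise is necessary.

# Supplementary Materials

**Roadmap of the Appendix.** Appendix A gives definitions and cited facts, and Appendix B proves four lemmas. Appendices C, D and E prove Theorem 3.4, Corollary 3.6 and Theorem 3.7.

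## A Notation and Technical Definitions

In Appendices A–C we rescale so that $s=1$. Then
$$\tau_0=a,\qquad\tau=a\sqrt D,\qquad\sigma_{\rm eff}\le a^{-2}.$$
The number $a\ge2$ is chosen in Section C.2. Generic constants $C$ do not depend on it.

Let $\Pi$ be the Euclidean projection onto
$$\mathcal Z=\{Z\in\mathbb R^\Omega:\|Z\|_\infty\le a,\ \|Z\|\le\tau\},$$
and let $h(R)=\frac12\|R-\Pi R\|_F^2$. By the minimax theorem,
$$f(R):=\min_N\Big\{\sum_\Omega\rho_a(R_{ij}-N_{ij})+\tau\|N\|_*\Big\}=\max_{Z\in\mathcal Z}\Big\{\langle Z,R\rangle-\tfrac12\|Z\|_F^2\Big\}=\tfrac12\|R\|_F^2-h(R).$$
Both $f$ and $h$ are convex, with 1-Lipschitz gradients $\Pi$ and $I-\Pi$.

Put $R_0=\Xi+G$. For $\phi\in\{f,h\}$, define
$$\mathcal B_\phi(W)=\phi(R_0+W)-\phi(R_0)-\langle\nabla\phi(R_0),W\rangle .$$
Then $\mathcal B_f(W)+\mathcal B_h(W)=\frac12\|W\|_F^2$ and $\|\nabla\mathcal B_f(W)\|\le2\tau$. Each of these functions $\mathcal B$ is convex, has a 1-Lipschitz gradient, and attains its minimum $0$ at the origin. Consequently,
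$$\|\nabla\mathcal B(W)\|_F^2\le2\mathcal B(W),\qquad \mathcal B(W+W')\le2\mathcal B(W)+\|W'\|_F^2, \tag{A.1}$$
$$\mathcal B(W)\le\langle\nabla\mathcal B(W),W\rangle-\tfrac12\|\nabla\mathcal B(W)\|_F^2. \tag{A.2}$$

Besides Gaussian concentration and the contraction, Sudakov–Fernique and Fano inequalities, we use the following facts. In them, $g$ is a standard Gaussian vector.

**(F1) Sub-Gaussian comparison** [Vershynin, 2018, §8.6]. Let $\zeta$ satisfy the moment generating function bound of Assumption 3.1. If $q\le L\|\cdot\|_2$ is a seminorm, then $q(\zeta)\le C(\mathbb Eq(g)+L\sqrt t)$ with probability at least $1-2e^{-t}$. This applies to the vectorizations of $X_L$ and $X_R$.

**(F2) Transport** [Talagrand, 1996]. The quadratic Wasserstein distance satisfies $\mathcal W_2(\mu,\operatorname{law}g)^2\le2\,\mathrm{KL}(\mu\,\|\operatorname{law}g)$.

**(F3) Grothendieck factorization** [Pisier, 2012]. For a real matrix $B$, let $\Lambda=2\max\epsilon^\top B\epsilon'$, the maximum being over sign vectors. There are probability vectors $\mu,\nu$ such that, for all $u,v$,
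$$|u^\top Bv|\le\Lambda\Big(\sum_i\mu_iu_i^2\Big)^{1/2}\Big(\sum_j\nu_jv_j^2\Big)^{1/2}.$$

**(F4) Hamming concentration** [McDiarmid, 1998, §3]. On a product probability space, let $\operatorname{dist}(\omega,\omega')=\sum_\ell c_\ell\mathbf 1\{\omega_\ell\ne\omega'_\ell\}$ with $c_\ell\ge0$. Then
$$\mathbb P(\mathcal G)\,\mathbb P\big(\operatorname{dist}(\omega,\mathcal G)\ge u\big)\le\exp\Big(-\frac{u^2}{2\sum_\ell c_\ell^2}\Big).$$

**(F5) Nets** [Candès and Plan, 2011, Lemma 3.1]. Let $\mathcal S_k$ be the set of $n_1\times n_2$ matrices with rank at most $k$ and Frobenius norm one. For $0<\eta<1$, it contains an $\eta$-net of size at most $(9/\eta)^{3nk}$.

## B Technical Lemmas

**Lemma B.1 (Extension from a net).** *If a seminorm $q$ is at most $1$ on an $\eta$-net of $\mathcal S_k$, with $\eta\le1/4$, then $q(\Delta)\le2(\|\Delta\|_F+\|\Delta\|_*/\sqrt k)$ for every $\Delta$.*

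*Proof.* A difference of two elements of $\mathcal S_k$ is a sum of two orthogonal matrices of rank at most $k$. Hence $Q=\sup_{\mathcal S_k}q$ satisfies $Q\le1+\sqrt2\eta Q$, so $Q\le2$. Split the singular value decomposition of $\Delta$ into consecutive blocks of size $k$. The Frobenius norms of all blocks after the first sum to at most $\|\Delta\|_*/\sqrt k$. ∎

**Lemma B.2 (Bounds for the sampling operator).** *Fix $\Delta$ with $\|\Delta\|_F=1$, and let $t\ge1$.*

*(a) We have $\mathbb E(x_i^\top\Delta z_j)^2=1$ and $\mathbb E(x_i^\top\Delta z_j)^4\le C$.*

*(b) For fixed $H\in\mathbb R^\Omega$, with probability at least $1-4e^{-t}$,*
$$|\langle H,\mathcal A\Delta\rangle|\le C(\sqrt t\,\|H\|_F+t\|H\|).$$

*(c) If $t\le m/D$, then with probability at least $1-6e^{-t}$,*
$$|\langle H,\mathcal A\Delta\rangle|\le C(\sqrt m\,\|H\|_F+t\|H\|)\quad\text{for all }H\in\mathbb R^\Omega .$$

*Proof.* (a) Isotropy gives the second moment. Conditioning on $z_j$ bounds the fourth moment by $C\,\mathbb E\|\Delta z_j\|^4$. Expand $\|\Delta z_j\|^2$ in the singular vectors of $\Delta$ and use the triangle inequality in $L_2$.

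(b) We have $\langle H,\mathcal A\Delta\rangle=\langle HX_R\Delta^\top,X_L\rangle$. Given $X_R$, (F1) bounds its absolute value by $C\sqrt t\,\|HX_R\Delta^\top\|_F$. A second application gives $\|HX_R\Delta^\top\|_F\le C(\|H\|_F+\sqrt t\,\|H\|)$.

(c) Let $\mathcal H=\{H\in\mathbb R^\Omega:\|H\|_F\le m^{-1/2},\ \|H\|\le1/t\}$. By homogeneity, it suffices to bound $\sup_{\mathcal H}\langle H,\mathcal A\Delta\rangle$ by $C$. Put $S_i=\sum_{j:(i,j)\in\Omega}\|\Delta z_j\|^2$, and define two seminorms of $X_R$:
$$q_1=\Big(\frac1m\sum_iS_i\Big)^{1/2},\qquad q_2=\sup_{\mathcal H}\|HX_R\Delta^\top\|_F .$$
Given $X_R$, (F1) and Cauchy–Schwarz bound the supremum by $C(q_1+\sqrt t\,q_2)$.

The seminorm $q_1$ has Gaussian mean at most $1$ and Lipschitz constant at most $\sqrt{D/m}\le t^{-1/2}$. Thus (F1) gives $q_1\le C$.

The seminorm $q_2$ is $1/t$-Lipschitz. With $\beta=2m/t\ge2D$,
$$q_2^2\le\sup_{\mathcal H}\sum_i\|H_{i\cdot}\|^2S_i\le\frac\beta m+\frac1{t^2}\sum_i(S_i-\beta)_+ .$$
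For Gaussian $X_R$, the variable $S_i$ has mean $D_i\le\beta/2$ and variance at most $2D_i$. Since $(S_i-\beta)_+\le(S_i-D_i)^2/(2\beta)$, we get $\mathbb Eq_2^2\le3/t$ in the Gaussian case. Now (F1) gives $q_2\le C/\sqrt t$. ∎

The next lemma uses Grothendieck factorization to select lines for deletion, as in Le et al. [2017].

**Lemma B.3 (The projection preserves the added noise).** *We have*
$$\|\Pi R_0-\Pi G\|_F^2\le2m/a,\qquad \mathbb E\|G-\Pi R_0\|_F^2\le Cm/\sqrt a .$$

*Proof.* Let $V=\Pi R_0-\Pi G$, and let $N$ attain the minimum in Definition 3.3. Projections onto convex sets are firmly nonexpansive, so
$$\|V\|_F^2\le\langle V,\Xi\rangle\le2a\|\Xi-\mathcal P_\Omega N\|_1+2\tau\|N\|_*=2am\,\sigma_{\rm eff}\le2m/a.$$
It remains to approximate $G$ by an element of $\mathcal Z$.

Ignore empty lines, and write $D_i,D'_j$ for the row and column counts. Let $\bar G$ be $G$ clipped entrywise to $[-a,a]$. Apply (F3) to $B_{ij}=(D_iD'_j)^{1/2}\bar G_{ij}$. By the contraction principle, removing the clipping can only increase $\mathbb E\Lambda$. For sign vectors,
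$$\sum_\Omega D_iD'_j(\epsilon_i\epsilon'_j-\eta_i\eta'_j)^2\le D\sum_iD_i^2(\epsilon_i-\eta_i)^2+D\sum_jD_j'^2(\epsilon'_j-\eta'_j)^2 .$$
Sudakov–Fernique comparison with the process $\sqrt D\big(\sum_iD_ig_i\epsilon_i+\sum_jD'_jg'_j\epsilon'_j\big)$ therefore gives $\mathbb E\Lambda\le4m\sqrt D$.

Set to zero the rows of $\bar G$ with $\Lambda\mu_i>\tau D_i$ and the columns with $\Lambda\nu_j>\tau D'_j$. By (F3), the resulting matrix has operator norm at most $\tau$, so it lies in $\mathcal Z$. At most $2\Lambda/\tau$ entries were removed, and this bound has mean at most $8m/a$. By Cauchy–Schwarz and $\mathbb EG_{ij}^4=3$,
$$\mathbb E\|G-\Pi G\|_F^2\le\sqrt{(8m/a)(3m)}+3m/a^2\le Cm/\sqrt a .\qquad∎$$

We next combine a second-moment calculation with (F2). Goldfeld et al. [2020] use this combination for smoothed empirical measures.

**Lemma B.4 (Random signs have a second-order effect).** *Suppose every line of a fixed $B\in\mathbb R^\Omega$ has squared norm at most $1/2$. Let $U=\operatorname{diag}(\epsilon)B\operatorname{diag}(\epsilon')$, with independent random signs that are independent of $G$. Then*
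$$\mathcal W_2(G+U,G)^2\le2\sum_\Omega B_{ij}^4 .$$

*Proof.* Put $Q_{ij}=B_{ij}^2$. Its line sums are at most $1/2$, so $\|Q\|\le1/2$. Let $U'$ be an independent copy of $U$. The likelihood ratio of $G+U$ against $G$ has second moment
$$\mathbb Ee^{\langle U,U'\rangle}=\mathbb Ee^{\epsilon^\top Q\epsilon'}\le\mathbb Ee^{g^\top Qg'}=\det(I-QQ^\top)^{-1/2}\le e^{\|Q\|_F^2}.$$
The first inequality uses $\cosh x\le e^{x^2/2}$ on each side in turn. By Jensen's inequality, the KL divergence is at most $\|Q\|_F^2$. Apply (F2). ∎

## C Proof of Theorem 3.4

In Sections C.1 and C.2, fix $\Delta$ with $\|\Delta\|_F=\delta$ and put $W=\mathcal A\Delta$. Assume
$$D\delta^2\le1/a,\qquad 1\le t\le m\delta^2/a. \tag{C.1}$$
These conditions imply
$$Dt/m\le a^{-2},\qquad \tau t\delta\le a^{-1/2}m\delta^2. \tag{C.2}$$

### C.1 Curvature in Expectation

We show that, averaging over the features and $G$,
$$\mathbb E\,\mathcal B_h(W)\le Ca^{-1/4}m\delta^2. \tag{C.3}$$

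First take $B$ and $U$ as in Lemma B.4. Choose a coupling $(G,T)$ such that $G+T$ has the law of $G+U$ and $\mathbb E\|T\|_F^2\le2\sum B_{ij}^4$. Then $\mathbb ET=\mathbb EU=0$. Smoothness of $h$ gives
$$\mathbb E\,\mathcal B_h(U)=\mathbb Eh(R_0+T)-\mathbb Eh(R_0)\le\mathbb E\langle\Xi+G-\Pi R_0,T\rangle+\tfrac12\mathbb E\|T\|_F^2 .$$
The term $\mathbb E\langle\Xi,T\rangle$ vanishes, however large $\Xi$ is. Lemma B.3 now yields
$$\mathbb E\,\mathcal B_h(U)\le Ca^{-1/4}\Big(m\sum B_{ij}^4\Big)^{1/2}+\sum B_{ij}^4. \tag{C.4}$$

To apply this to $W$, take independent copies $X_L',X_R'$ and set
$$\widetilde W=\mathcal P_\Omega\big((X_L-X_L')\Delta(X_R-X_R')^\top\big).$$
Since $\mathbb E[\widetilde W\mid X_L,X_R]=W$, convexity gives $\mathbb E\mathcal B_h(W)\le\mathbb E\mathcal B_h(\widetilde W)$. The law of $\widetilde W$ is invariant under row and column sign changes, and $\mathbb E\widetilde W_{ij}^4\le C\delta^4$ by Lemma B.2(a).

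Form $B$ by setting to zero every line $w_\ell$ of $\widetilde W$ with $\|w_\ell\|^2>1/2$. Then
$$\mathbb E\|\widetilde W-B\|_F^2\le2\sum_\ell\mathbb E\|w_\ell\|^4\le CDm\delta^4,\qquad \mathbb E\sum B_{ij}^4\le Cm\delta^4 .$$
Multiply the rows and columns of $\widetilde W$ by fresh random signs. Use (A.1), and then apply (C.4) conditionally on $\widetilde W$. This gives
$$\mathbb E\mathcal B_h(\widetilde W)\le Ca^{-1/4}m\delta^2+CDm\delta^4,$$
and (C.3) follows from (C.1).

### C.2 Local Curvature

We show that, for a sufficiently large constant $a$,
$$\mathbb P\big(\mathcal B_f(W)\ge m\delta^2/4\big)\ge1-9e^{-t}. \tag{C.5}$$

**Fixing $G$.** Since $W$ is centered,
$$\mathbb E[\mathcal B_h(W)\mid G]=\mathbb E[h(\Xi+G+W)\mid G]-h(\Xi+G).$$
This function of $G$ has Lipschitz constant at most $\mathbb E\|W\|_F\le\sqrt m\,\delta$. By Gaussian concentration, (C.1) and (C.3), it is at most $Ca^{-1/4}m\delta^2$ with probability at least $1-e^{-t}$. Fix such a $G$.

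**Typical features.** Let $\mathcal G$ be the set of feature configurations whose matrix $W'=\mathcal A\Delta$ satisfies
$$\mathcal B_h(W')\le Ca^{-1/4}m\delta^2,\qquad \sum W_{ij}'^4\le Cm\delta^4,\qquad \|W'\|_F^2\ge0.9\,m\delta^2 .$$
Entries that share no line are independent. Hence $\|W\|_F^2$ has mean $m\delta^2$ and variance at most $CDm\delta^4$. Markov's and Chebyshev's inequalities, with (C.2), give $\mathbb P(\mathcal G)\ge1/2$ for large $a$.

Apply (F4) with one coordinate for each feature vector and $c_\ell=D_\ell$. With probability at least $1-2e^{-t}$, the actual features differ from some configuration in $\mathcal G$ only in lines whose counts sum to at most $2\sqrt{Dmt}\le2m/a$. Let $W'$ be the matrix of that configuration, and let $S$ be the set of observed entries in the altered lines. Then $|S|\le2m/a$, and $W=W'$ outside $S$.

**Comparison.** Put $H=\nabla\mathcal B_f(W')$, and let $H_S$ be its restriction to $S$. It equals $H$ minus a submatrix of $H$, so $\|H_S\|\le4\tau$. By Cauchy–Schwarz,
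$$\|W'_S\|_F\le\Big(|S|\sum W_{ij}'^4\Big)^{1/4}\le Ca^{-1/4}\sqrt m\,\delta .$$
Since $W'-H=\nabla\mathcal B_h(W')$, inequality (A.1) gives
$$\|H_S\|_F\le\|W'_S\|_F+\sqrt{2\mathcal B_h(W')}\le Ca^{-1/8}\sqrt m\,\delta .$$
The bound of Lemma B.2(c) holds for all test matrices at once, so it applies to $H_S$. By convexity,
$$\mathcal B_f(W)\ge\mathcal B_f(W')+\langle H_S,W\rangle-\langle H_S,W'_S\rangle\ge(0.45-Ca^{-1/8})\,m\delta^2-C\tau t\delta .$$
By (C.2), this is at least $m\delta^2/4$ for large $a$. We fix such an $a$, which proves (C.5).

### C.3 Error Bound

We use the standard decomposability argument [Negahban et al., 2012].

**The gradient at the truth.** Let $\Psi=\Pi R_0$. It is independent of the features and satisfies $\|\Psi\|\le\tau$. By Lemma B.3,
$$\|\Psi\|_F\le\|G\|_F+\sqrt m\le3\sqrt m$$
with probability at least $1-e^{-m/2}$.

Apply Lemma B.2(b), with parameter $15nr$, on a $1/4$-net of $\mathcal S_r$. If $C_0\ge a^2$, then (2) gives $nr\tau\le\sqrt{mnr}$. By Lemma B.1, for a suitable $C_\lambda\ge1$,
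$$|\langle\Psi,\mathcal A\Delta\rangle|\le\tfrac\lambda2\big(\sqrt r\,\|\Delta\|_F+\|\Delta\|_*\big)\quad\text{for all }\Delta. \tag{C.6}$$
For large $C_0$, the failure probability so far is at most $\frac23e^{-nr}$.

**Choice of parameters.** Let $b\ge4$ be an integer depending only on $K$, fixed below. Put $\eta=1/b$ and $k=b^2r$, and let $\mathcal N$ be the $\eta$-net of $\mathcal S_k$ from (F5). Choose $t=C_bnr\ge1$, with $C_b$ depending only on $b$, so that $15|\mathcal N|e^{-t}\le\frac13e^{-nr}$. Set
$$\delta=\max\big\{\sqrt{at/m},\ 33\lambda\sqrt r/m\big\}.$$
This is a constant multiple of $\sqrt{nr/m}$, so (C.1) holds when $C_0$ is large.

With probability at least $1-e^{-nr}$, inequality (C.6) holds, and every $\Delta_0\in\mathcal N$ satisfies both Lemma B.2(c) and
$$\mathcal B_f(\delta\mathcal A\Delta_0)\ge m\delta^2/4. \tag{C.7}$$
This event does not involve $M^*$. We work on it from now on.

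**Upper bound.** Suppose $\|\widehat M-M^*\|_F>2\delta$. Let $M^*-\Delta$ be the point on the segment from $M^*$ to $\widehat M$ with $\|\Delta\|_F=2\delta$. Convexity and approximate optimality give
$$f(R_0+\mathcal A\Delta)+\lambda\|M^*-\Delta\|_*\le f(R_0)+\lambda\|M^*\|_*+1 .$$
Write $\Delta=\Delta_T+\Delta_\perp$, where the row and column spaces of $\Delta_\perp$ are orthogonal to those of $M^*$, and $\Delta_T$ has rank at most $2r$ and Frobenius norm at most $\|\Delta\|_F$. Then
$$\|M^*\|_*-\|M^*-\Delta\|_*\le2\|\Delta_T\|_*-\|\Delta\|_*\le3\sqrt r\,\|\Delta\|_F-\|\Delta\|_* .$$
Using (C.6) and $1\le\lambda\sqrt r\,\delta$, we obtain
$$\mathcal B_f(\mathcal A\Delta)+\tfrac\lambda2\|\Delta\|_*\le8\lambda\sqrt r\,\delta. \tag{C.8}$$

**Lower bound.** By (C.8), $\|\Delta\|_*/\sqrt k\le16\eta\delta$. The best rank-$k$ approximation $\Delta_k$ therefore satisfies $\|\Delta-\Delta_k\|_F\le16\eta\delta$. Choose $\Delta_0\in\mathcal N$ with $\|\Delta_k-2\delta\Delta_0\|_F\le18\eta\delta$. The remainder $\Delta_1=\Delta-2\delta\Delta_0$ satisfies
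$$\|\Delta_1\|_F\le34\eta\delta,\qquad\|\Delta_1\|_*/\sqrt k\le42\eta\delta .$$
Apply Lemma B.1 to the seminorm
$$\Gamma\mapsto\sup_{0\ne H\in\mathbb R^\Omega}\frac{|\langle H,\mathcal A\Gamma\rangle|}{\sqrt m\,\|H\|_F+t\|H\|},$$
which is at most $C$ on $\mathcal N$. With $H=\nabla\mathcal B_f(-\mathcal A\Delta_1)$, inequalities (A.2) and (C.2) give
$$\mathcal B_f(-\mathcal A\Delta_1)\le C\eta\delta\big(\sqrt m\,\|H\|_F+2\tau t\big)-\tfrac12\|H\|_F^2\le C\eta\,m\delta^2 .$$
The last constant does not depend on $b$. Fix $b$ so that $C\eta\le1/4$. Since $\delta\Delta_0$ is the midpoint of $\Delta$ and $-\Delta_1$, convexity and (C.7) yield
$$\mathcal B_f(\mathcal A\Delta)\ge2\mathcal B_f(\delta\mathcal A\Delta_0)-\mathcal B_f(-\mathcal A\Delta_1)\ge m\delta^2/4 .$$
Together with (C.8), this gives $\delta\le32\lambda\sqrt r/m$, contradicting the choice of $\delta$. Hence $\|\widehat M-M^*\|_F\le2\delta$. Restoring the scale $s=a^2\sigma$ proves the theorem. ∎

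## D Proof of Corollary 3.6

Put $\bar m=pd_1d_2$. With probability at least $0.99$, all singular values of $X_L/\sqrt{d_1}$ and $X_R/\sqrt{d_2}$ lie in $[1/2,2]$ [Vershynin, 2018, Theorem 4.6.1]. On this event, the error in $L^*$ is within a factor $4$ of $\sqrt{d_1d_2}$ times the error in the core.

**Upper bound.** Discard every line with more than $\bar D=\lfloor\bar m/(10C_0nr)\rfloor$ observations. For large $C$, we have $\bar D\ge1$, and the expected count of each line is at most $\bar D/1000$. By Markov's inequality, an observed entry is discarded with probability at most $1/500$.

Thus, with probability at least $0.98$, the retained pattern has $m\ge\bar m/2\ge5C_0\bar Dnr$ entries. With probability at least $0.98$, the total absolute observed noise is at most $50\sigma\bar m$. On both events, the retained pattern has $\sigma_{\rm eff}\le100\sigma$. Condition on the pattern and the noise, and apply Theorem 3.4 with $5r$ in place of $r$. The failure probabilities sum to less than $0.1$.

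**Lower bound.** This is the usual Fano argument. The matrices of rank at most $r$ contain a linear space of dimension $nr$. Its ball of radius $\delta=\sigma\sqrt{nr/(8\bar m)}$ contains $8^{nr}$ points separated by $\delta/8$. By isotropy, the KL divergence between the corresponding laws of the features and data is
$$\frac{\bar m\|M-M'\|_F^2}{2\sigma^2}\le\frac{nr}4 .$$
For any estimator, Fano's inequality gives core error at least $\delta/16$ with probability at least $0.54$ at one of these points. Projecting an estimate of $L^*$ onto the feature spaces cannot increase its error, so the claim follows. ∎

## E Proof of Theorem 3.7

Condition on the signs and put $S=\mathcal P_\Omega(\epsilon\epsilon'^\top)$. Then
$$S\epsilon'=D\epsilon,\qquad S^\top\epsilon=D\epsilon',\qquad \|S\|=D,\qquad \|S\|_F^2=m\le nD^2 .$$
The vectors $\alpha=X_L^\top\epsilon/\sqrt d$ and $\beta=X_R^\top\epsilon'/\sqrt d$ are standard Gaussian. Let $\Gamma=\alpha\beta^\top/(\|\alpha\|\|\beta\|)$. We can write
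$$\frac{X_L\alpha}{\|\alpha\|}=\frac{\|\alpha\|}{\sqrt d}\,\epsilon+g,\qquad \frac{X_R\beta}{\|\beta\|}=\frac{\|\beta\|}{\sqrt d}\,\epsilon'+g',$$
where $g,g'$ are standard Gaussian on $\epsilon^\perp,\epsilon'^\perp$, and $\alpha,\beta,g,g'$ are independent. It follows that
$$\langle S,\mathcal A\Gamma\rangle=D\|\alpha\|\|\beta\|+g^\top Sg',\qquad \mathbb E(g^\top Sg')^2\le nD^2,\qquad \mathbb E\|\mathcal A\Gamma\|_F^2\le4m .$$

For large $n$, each of the following events has probability at least $0.9$:
$$\langle S,\mathcal A\Gamma\rangle\ge nD/2,\qquad \|\mathcal A\Gamma\|_F^2\le40m,$$
$$\|\mathcal AM^*\|_F^2\le10m\|M^*\|_F^2,\qquad \|X_L^\top SX_R\|\le CnD .$$
The first three follow from Chebyshev's and Markov's inequalities. The last follows from Lemmas B.1 and B.2(b), with $k=1$ and $t=15n$. We work on their intersection, which does not depend on the threshold.

Let $\ell$ be the entrywise objective with threshold $u$, and put $W=\mathcal A(M-M^*)$. The function $\rho_u$ is convex, $y\mapsto\rho_u(\sqrt y)$ is concave, and $|\xi_{ij}|=\sigma$. The two tangent inequalities give
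$$-\langle S,W\rangle\le\frac{\ell(M)-\ell(M^*)}{\min(\sigma,u)}\le-\langle S,W\rangle+\frac{\|W\|_F^2}{2\sigma}. \tag{E.1}$$
Take $M=\theta\Gamma$ with $\theta=\sigma n/(160d)$. Since $m=Dd$, the right side of (E.1) is at most
$$-\frac{\theta nD}4+CnD\|M^*\|_F+\frac{10m}\sigma\|M^*\|_F^2\le-\frac{\theta nD}8,$$
provided the constant $c$ in the hypothesis is small enough. Every minimizer $\widetilde M$ satisfies $\ell(\widetilde M)\le\ell(\theta\Gamma)$. The left side of (E.1) then gives
$$\frac{\theta nD}8\le\langle X_L^\top SX_R,\widetilde M-M^*\rangle\le\sqrt2\,CnD\,\|\widetilde M-M^*\|_F,$$
because $\widetilde M-M^*$ has rank at most two. Hence $\|\widetilde M-M^*\|_F\ge c\sigma n/d$. ∎
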